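\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\title{The Margin Complexity of the Wolfe and GJK Algorithms in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}
\maketitle

\begin{abstract}
For points $A$ in the unit ball of $\R^d$, linear feasibility asks for a vector $w$ with $A^Tw>\zeros$ or a distribution $p$ with $Ap=\zeros$. The classical bounds for the Perceptron and the von Neumann--Gilbert algorithm grow like $\rho^{-2}$, where $\rho$ is the magnitude of the affine margin. Wolfe's nearest point method and the Gilbert--Johnson--Keerthi (GJK) algorithm optimize over a simplex instead of a segment, and are often far faster. We determine their worst-case dependence on the margin in every fixed dimension $d\ge2$. Up to logarithmic factors, the number of iterations is
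\[
\rho^{-\theta_d},\qquad \theta_d=2-2\,(2/3)^{d-2},
\]
for both algorithms and for both the primal and the dual problem. Thus they beat the Perceptron's exponent in every dimension, but by an amount that vanishes exponentially with $d$. The lower bound does not depend on how ties are broken.
\end{abstract}

\section{Introduction}

Let $A$ be a $d\times n$ matrix whose columns have Euclidean norm at most one. By Gordan's theorem, exactly one of the following problems has a solution:
\begin{equation}
\text{find } w \text{ with } A^Tw>\zeros, \tag{P}
\end{equation}
\begin{equation}
\text{find } p\ge\zeros \text{ with } \ones^Tp=1,\ Ap=\zeros. \tag{D}
\end{equation}
The \textit{primal} problem (P) contains linear classification. The \textit{dual} problem (D) asks whether a convex hull contains the origin, which is how one tests two convex bodies for collision.

The elementary algorithms for this pair keep a point $w$ in the convex hull of the columns, and repeatedly ask for its \textit{worst mistake}, a column $a$ minimizing $a^Tw$. Ramdas and Pe\~na \cite{RP} singled out the affine margin as the quantity that governs the simplest of these algorithms. Here we find out how it governs their two standard corrective relatives.

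\paragraph{Notation} We identify $A$ with its set of columns. We write $\lin$ and $\conv$ for linear span and convex hull, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors hold coordinatewise. Constants, including those in $O(\cdot)$, depend only on $d$.

\subsection{Margins and Iteration Counts}

The \textit{affine margin} of \cite{RP} is
\[
\rho_A:=\max_{w\in\lin(A),\,\|w\|=1}\ \min_{a\in A}\ a^Tw .
\]
Its positive part $\rho_A^+$ is the distance from the origin to $\conv(A)$. If $\rho_A<0$, then $|\rho_A|$ is the radius of the largest ball of $\lin(A)$ about the origin inside $\conv(A)$ \cite[Propositions 1 and 3]{RP}.

\paragraph{Perceptron and von Neumann--Gilbert} The Perceptron solves (P) in $O(\rho_A^{-2})$ iterations \cite{N62}. The von Neumann--Gilbert algorithm \cite{D92,G66} replaces $w$ by the point of the segment $[w,a]$ nearest to the origin. It has the same bound for (P), and for $\rho_A<0$ it reaches $\|w\|\le\epsilon$ in $O(\rho_A^{-2}\log(1/\epsilon))$ iterations \cite{EF00}.

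\paragraph{Wolfe and GJK} Wolfe's method \cite{W76} and GJK \cite{GJK} remember the columns that support $w$. They re-optimize over the simplex formed by these columns and the new one, and discard the columns that are no longer needed. The first is a standard tool for submodular minimization and the second for collision detection.

Their known bounds are either of the same inverse quadratic type \cite{CJK}, or depend on the pyramidal width \cite{LJ15,ZGU}, which can be arbitrarily small at a fixed margin. Wolfe's method can take exponential time as the dimension grows \cite{DHR,DM26}. These results leave open what happens as the margin shrinks in a given dimension: they allow anything from $\log(1/|\rho_A|)$ to $\rho_A^{-2}$.

\subsection{Summary of Contributions}

Put $\theta_d:=2-2(2/3)^{d-2}$, so that
\[
\theta_2=0,\qquad\theta_3=\tfrac23,\qquad\theta_4=\tfrac{10}9,\qquad\theta_5=\tfrac{38}{27},\qquad\theta_{10}\approx1.92 .
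\]
\begin{itemize}
\item \textbf{Upper bound}: In Sec.~\ref{sec:upper} we prove that both algorithms solve (P) or (D) exactly in $|\rho_A|^{-\theta_d}$ iterations, up to logarithmic factors. They also approximate $\rho_A^+$ within $\epsilon$ in about $\epsilon^{-\theta_d}$ iterations, with no assumption on the margin.
\item \textbf{Lower bound}: In Sec.~\ref{sec:lower} we construct, for every $d\ge3$ and for either sign of the margin, instances on which both algorithms need $\Omega(|\rho_A|^{-\theta_d})$ iterations. The worst mistake is unique in each of these iterations.
\end{itemize}

Both proofs turn on one trade-off. After inversion in the unit sphere, a step of length $G$ makes progress of order at least $G^2$. It lets the entering column later carry about $G$ times the weight of all younger columns. Hence weight $G^3$ can be sustained by rounds that each make progress $G^2$, and each round can hide a slow run in one dimension less. Every dimension therefore contributes a power $2/3$.

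Sec.~\ref{sec:disc} treats unit-norm data and credits related ideas.

\section{From Iterates to Multipliers}

For an affinely independent $S\subseteq A$, let $w(S)$ be the point of its affine hull nearest to the origin. Following Wolfe, call $S$ a \textit{corral} if $w(S)$ lies in the relative interior of $\conv(S)$.

Both algorithms start with a corral $S_0$ of one column, and put $w_t:=w(S_t)$. They have solved (D) when $w_t=\zeros$, and (P) when $A^Tw_t>\zeros$. Iteration $t$ chooses $a_t\in\arg\min_{a\in A}a^Tw_t$. Unless $\|w_t\|=\rho_A^+$ we have $a_t^Tw_t<\|w_t\|^2$, so $S_t\cup\{a_t\}$ is affinely independent. The next corral is found as follows.
\begin{itemize}
\item \textbf{GJK.} Take the point of $\conv(S_t\cup\{a_t\})$ nearest to the origin, and let $S_{t+1}$ be its support.
\item \textbf{Wolfe.} Put $S=S_t\cup\{a_t\}$ and $w=w_t$. Move $w$ along the segment to $w(S)$ as far as $\conv(S)$ allows. If $S$ is a corral, put $S_{t+1}=S$. Otherwise delete a column whose barycentric coordinate has vanished, and repeat.
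\end{itemize}

It is convenient to invert the iterates. For $w_t\ne\zeros$ define
\[
x_t:=\frac{w_t}{\|w_t\|^2},\quad F_t:=\|x_t\|^2,\quad \Delta_t:=F_{t+1}-F_t,\quad
\ell_a(x):=1-a^Tx,\quad \delta_t:=\max_{a\in A}\ell_a(x_t).
\]
The columns of $S_t$ satisfy $\ell_a(x_t)=0$, so there are at most $d$ of them. Moreover $x_t=\sum_{a\in S_t}\lambda_aa$ with positive \textit{weights} $\lambda_a$, which depend on $t$. Since $\ell_a(x)=a^T(x_t-x)$ for $a\in S_t$, we have for every $s$
\begin{equation}\label{eq:id}
\sum_{a\in S_t}\lambda_a\ell_a(x_s)=x_t^T(x_t-x_s)=\tfrac12\big(F_t-F_s+\|x_t-x_s\|^2\big).
\end{equation}

\begin{proposition}\label{prop:step}
If $\delta_t>0$ and $w_{t+1}\neq\zeros$, then in both algorithms $a_t\in S_{t+1}$ and
\[
\delta_t^2\le\|x_{t+1}-x_t\|^2\le(d+1)\Delta_t .
\]
\end{proposition}
\begin{proof}
The coefficient of $a_t$ in $w(S_t\cup\{a_t\})$ is positive, so Wolfe's first move has positive length. Thus both algorithms strictly reduce the norm. No subset of $S_t$ can do this, so $a_t\in S_{t+1}$ and $\delta_t=a_t^T(x_{t+1}-x_t)$. This gives the first inequality.

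Each of Wolfe's moves $w\to w'$ goes towards the projection of the origin on an affine space containing $w$. Hence $\|w-w'\|^2\le\|w\|^2-\|w'\|^2$. The single move of GJK satisfies the same inequality, by the optimality of $w'$. There are at most $d+1$ moves, so $\|w_t-w_{t+1}\|^2\le(d+1)(\|w_t\|^2-\|w_{t+1}\|^2)$. Dividing by $\|w_t\|^2\|w_{t+1}\|^2$ gives the second inequality.
\end{proof}

\section{An Upper Bound with Margins}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For each $d\ge2$ there is a constant $C$ such that, with $T(r):=Cr^{-\theta_d}\log^C(4/r)$, both algorithms satisfy the following for every $A$, every starting column and every way of breaking ties.
\begin{enumerate}
\item If $\rho_A>0$, they solve (P) within $T(\rho_A)$ iterations.
\item If $\rho_A<0$, they solve (D) exactly within $T(|\rho_A|)$ iterations.
\item For $0<\epsilon\le1$, they reach $\|w_t\|\le\rho_A^++\epsilon$ within $T(\epsilon)$ iterations, if allowed to continue after solving (P).
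\end{enumerate}
\end{theorem}

The iterates stay in $\lin(A)$, so $d$ may be replaced by $\max\{2,\mathrm{rank}(A)\}$. When (D) is feasible, part 3 gives an $\epsilon$-certificate. Its bound is unaffected by the instability of the negative margin pointed out in \cite{RP}.

\subsection{Counting iterations by their progress}

Put $\alpha_0=\alpha_1=1$ and $\alpha_k=(2/3)^{k-2}$ for $k\ge2$, so that $\theta_d=2(1-\alpha_d)$.

\begin{proposition}\label{prop:window}
Suppose that $w_{t_1}\ne\zeros$, that $\delta_t\ge\eta>0$ for $t_0\le t<t_1$, and that $F_{t_1}-F_{t_0}\le\eta^2H$ with $H\ge4$. Then $t_1-t_0\le CH^{1-\alpha_d}\log^CH$.
\end{proposition}
\begin{proof}
Divide the $x_t$, the weights and the values of the $\ell_a$ by $\eta$. This preserves Eq.~\eqref{eq:id} and Proposition~\ref{prop:step}, so we may take $\eta=1$. For $t\in[t_0,t_1)$ we then have $1\le\delta_t^2\le(d+1)\Delta_t\le(d+1)H$. The symbol $\lesssim$ hides factors $C\log^CH$.

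Each entry of a column into the corral counts as a new \textit{element}, named by its time of entry. Thus element $e$ has $\ell_e(x_e)=\delta_e$, and belongs to $S_{e+1},S_{e+2},\dots$ until it is deleted. The starting column is element $-1$.

A \textit{stretch of order $k$} is a time interval $I\subseteq[t_0,t_1)$ together with a set $Z$ of $d-k$ elements that belong to $S_t$ for all $t\in I$. The other elements of $S_t$, at most $k$ in number, are \textit{free}. Let $\Lambda_t$ be their total weight.

The stretch is \textit{$E$-heavy}, for $E>0$, if there is $\delta\ge1$ such that
\begin{itemize}
\item $\delta\Lambda_t\ge E$ for all $t\in I$, and
\item every element $e$ that is free at some time of $I$ has $e\ge t_0$, $Z\subseteq S_e$ and $\delta_e\ge\delta$.
\end{itemize}
Its \textit{cost} $c_I$ is then the sum of $\Delta_e$ over these elements. The cost is at least $F_{\max I}-F_{\min I}$.

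We prove two statements by induction on $k$.
\begin{itemize}
\item[(A$_k$)] Every stretch of order $k$ has $|I|\lesssim(1+F_{\max I}-F_{\min I})^{1-\alpha_k}$.
\item[(B$_k$)] Every $E$-heavy stretch of order $k$ has $|I|\lesssim1+c_I/E^{\alpha_k}$.
\end{itemize}
The proposition is (A$_d$) with $Z=\emptyset$. For $k=0$ we have $|I|\le1$, because the corral changes at every step. Now let $k\ge1$, and assume both statements for $k-1$.

We begin with (B$_k$). Since $|I|\le1+(d+1)c_I$, we may assume $E\ge(2d+2)^3$. Cut $I$ into \textit{reigns}, the maximal intervals on which the oldest free element stays the same. A reign ends only when that element is deleted, so any element is free in at most $k$ reigns. If $c_R$ is the cost of the stretch $(R,Z)$ for a reign $R$, it follows that $\sum_Rc_R\le kc_I$.

\medskip\noindent\textbf{(1) Every reign satisfies $|R|\lesssim1+c_R/E^{\alpha_k}$.}
Let $p$ be its oldest free element. Then $(R,Z\cup\{p\})$ is a stretch of order $k-1$. For $k\le2$, (A$_{k-1}$) gives $|R|\lesssim1$.

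Let $k\ge3$, so that $\alpha_k=\frac23\alpha_{k-1}$. If $c_R\ge E^{2/3}$, then (A$_{k-1}$) gives $|R|\lesssim c_R^{1-\alpha_{k-1}}\le c_R/E^{\alpha_k}$.

Otherwise $\Delta_p\le E^{2/3}$. Fix $t\in R$, and put $\Lambda'=\Lambda_t-\lambda_p$ and $r=\|x_{p+1}-x_p\|$. In Eq.~\eqref{eq:id} with $s=p+1$, the terms of $Z$ and $p$ vanish. So $\frac12\|x_t-x_{p+1}\|^2\le\Lambda'\|x_t-x_{p+1}\|$, that is, $\|x_t-x_{p+1}\|\le2\Lambda'$. Subtracting Eq.~\eqref{eq:id} for $s=p+1$ from Eq.~\eqref{eq:id} for $s=p$ now gives
\[
\lambda_p\delta_p\le r\Lambda'+x_t^T(x_{p+1}-x_p)\le3r\Lambda'+\tfrac12(\Delta_p+r^2).
\]
As $\delta\le\delta_p\le r\le\sqrt{(d+1)\Delta_p}$, we obtain
\[
E\le\delta\Lambda_t\le4\sqrt{d+1}\,E^{1/3}\Lambda'+(d+1)E^{2/3}.
\]
Hence $\Lambda'\ge E':=E^{2/3}/(8\sqrt{d+1})$ throughout $R$. The free elements of $(R,Z\cup\{p\})$ entered after $p$, so this stretch is $E'$-heavy, with $\delta=1$. The claim follows from (B$_{k-1}$).

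\medskip\noindent\textbf{(2) Any $k+2$ consecutive reigns have total cost $c\gtrsim E^{\alpha_k}$.}
Let $J$ be their union. We may assume $c\le E^{\alpha_k}$, and then $|J|\lesssim1$ by (1). Put $\Gamma=(d+1)|J|c\ge1$. Since $\min\{1,2/k\}\ge\alpha_k$, it suffices to prove
\begin{equation}\label{eq:goal}
E=O\big(\Gamma^{\max\{1,k/2\}}\big),
\end{equation}
and for this we may assume $\Gamma\le E$.

For $s,\tau\in J$, Proposition~\ref{prop:step} and Cauchy--Schwarz give $\|x_s-x_\tau\|^2\le\Gamma$. So Eq.~\eqref{eq:id}, with the weights of time $\tau$, gives
\begin{equation}\label{eq:flat}
\Big|\sum_{e\in S_\tau\setminus Z}\lambda_e\ell_e(x_s)\Big|\le\Gamma .
\end{equation}

Let $t+1$ be the first time of the last reign. Every element that is free at $t$ or $t+1$ entered at a time in $J$, because no element is free in $k+1$ reigns. Let $q$ be a heaviest free element at time $t+1$. For each such entry time $s$, all $\ell_e(x_s)$ are at most $\delta_s$, and $\Gamma\le E\le\delta_s\Lambda_{t+1}$. Thus Eq.~\eqref{eq:flat} yields $\lambda_q\ell_q(x_s)\ge-2\delta_s\Lambda_{t+1}$, and so
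\begin{equation}\label{eq:tame}
-\ell_q(x_s)\le2k\delta_s .
\end{equation}

Now take $\tau\in\{t,t+1\}$, with free elements $e_1<\dots<e_m$. Put $\kappa_i=2k$ if $e_i=q$, and $\kappa_i=\sqrt\Gamma$ otherwise. Then $-\ell_{e_j}(x_{e_i})\le\kappa_j\delta_{e_i}$, either by Eq.~\eqref{eq:tame} or because $\ell_{e_j}$ is 1-Lipschitz and vanishes at $x_\tau$. The elements older than $e_i$ vanish at $x_{e_i}$. Hence Eq.~\eqref{eq:flat} with $s=e_i$ gives
\[
\delta\lambda_{e_i}\le\Gamma+\sum_{j>i}\kappa_j\,\delta\lambda_{e_j},
\qquad\text{and therefore}\qquad
E\le\delta\Lambda_\tau\le k\Gamma\prod_{j=2}^m(1+\kappa_j).
\]
This proves Eq.~\eqref{eq:goal} if $m=1$, or if $q$ is one of $e_2,\dots,e_m$. Suppose that neither holds for $\tau=t+1$. Then $q$ is the oldest of at least two free elements, so it was already present at time $t$. It was not the oldest then, because the reign changed. So $\tau=t$ works.

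By (2), the number of reigns is $\lesssim1+c_I/E^{\alpha_k}$. Summing (1) over them proves (B$_k$).

\medskip\noindent\textbf{(3) Proof of (A$_k$).}
Cut $I$ into pieces, starting a new piece when $\delta_t$ falls below half its value at the start of the current piece. There are $O(\log H)$ pieces. Consider one that starts at time $s$. On it, $\delta_t\ge\delta:=\max\{1,\delta_s/2\}$.

The times at which some free element of $S_s$ survives form a stretch of order $k-1$: add the longest survivor to $Z$. They are covered by (A$_{k-1}$), since $\alpha_{k-1}\ge\alpha_k$.

At the remaining times $t>s$, all free elements entered within the piece, and Eq.~\eqref{eq:id} gives
\begin{equation}\label{eq:dantzig}
F_t-F_s\le2\delta_s\Lambda_t\le4\delta\Lambda_t .
\end{equation}
Group these times by the power of two $E$ for which $4E\le F_t-F_s<8E$. There are $O(\log H)$ groups. Each is an $E$-heavy stretch of cost at most $8E$, so by (B$_k$) its length is $\lesssim1+E^{1-\alpha_k}$. This proves (A$_k$).
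\end{proof}

\subsection{From progress to margins}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Part 1.} Until (P) is solved we have $\delta_t\ge1$, and always $F_t\le\rho_A^{-2}$. Apply Proposition~\ref{prop:window} with $\eta=1$ and $H=4\rho_A^{-2}$.

\medskip\noindent\textbf{Part 2.} Put $\rho=|\rho_A|$. Then $a_s^Tw_s\le-\rho\|w_s\|$, and so $\delta_s\ge\rho\|x_s\|$. By Proposition~\ref{prop:window} with $H=4/\rho^2$, the norm stays within a factor of two for at most $O(\rho^{-\theta_d}\log^C(4/\rho))$ iterations. It remains to bound the number of dyadic scales that the norm visits.

Fix $t\ge1$ with $w_t\ne\zeros$. Let $e_1<\dots<e_m=t-1$ be the elements of $S_t$, let $p_i$ be their barycentric coordinates, and put $\pi_i=p_i+\dots+p_m$. If $e_i\ge0$, the inner product of $w_t$ with $w_{e_i}/\|w_{e_i}\|$ gives
\[
-\|w_t\|\le\|w_{e_i}\|-\rho p_i+\pi_{i+1}.
\]
Hence $\pi_i\le(2/\rho)(\|w_{e_i}\|+\pi_{i+1})$, and downward induction gives $\pi_i\le(4/\rho)^d\|w_{e_i}\|$.

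For $i\ge2$ let $s=e_{i-1}+1$. The first $i-1$ elements belong to $S_s$, so the inner product of $w_t$ with $w_s/\|w_s\|$ gives $\|w_t\|\ge\|w_s\|-2\pi_i$. Therefore $\|w_s\|\le3(4/\rho)^d\|w_{e_i}\|$. If $e_1\ge0$, we also have $\|w_0\|\le1=\pi_1\le(4/\rho)^d\|w_{e_1}\|$.

So $[0,t-1]$ splits into at most $d$ intervals, on each of which the norm varies by a factor of at most $3(4/\rho)^d$. Only $O(\log(4/\rho))$ scales are visited, which bounds $t$ as claimed.

\medskip\noindent\textbf{Part 3.} Consider the times with $\gamma\le\|w_t\|-\rho_A^+\le2\gamma$, where $\gamma\le1$, and put $r=\rho_A^++\gamma$. At these times $F_t\le r^{-2}$ and $\delta_t\ge1-\rho_A^+/\|w_t\|\ge\gamma/(2r)$. Apply Proposition~\ref{prop:window} with $H=4/\gamma^2$, and sum over $\gamma=\epsilon,2\epsilon,4\epsilon,\dots$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
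For each $d\ge3$ there is $c>0$ with the following property. For every small enough $\rho>0$ there are an instance with $\rho_A\ge\rho$ and an instance with $\rho_A\le-\rho$ on which both algorithms, from a suitable starting column, run for $N\ge c\rho^{-\theta_d}$ iterations without solving (P) or (D) earlier. For all $t<N$, the worst mistake is unique and $\|w_t\|>\rho$.
\end{theorem}

So all three parts of Theorem~\ref{thm:upper} are sharp up to logarithms. We first build a run out of affine functions of $d-1$ variables, and then turn the functions into columns.

\subsection{States and moves}

Let $g$ be large, and put $G_1=G_2=g$ and $G_j=G_{j-1}^{3/2}$ for $j\ge3$. Fix $j\ge2$ and a constant $K$. A finite set $S$ of affine functions on $\R^j$ \textit{balances} a point $z\in[0,1]^j$ if there are weights $\lambda_\ell>0$ with
\begin{equation}\label{eq:bal}
\sum_{\ell\in S}\lambda_\ell\le KG_j^3,\qquad
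\sum_{\ell\in S}\lambda_\ell\,\partial_i\ell=G_i^2(1-z_i)\quad(i=1,\dots,j).
\end{equation}

A \textit{state} $(S,z,y)$ consists of a set $S$, a point $z$ that it balances, and a \textit{level} $y\in[0,1]$. We require that $\ell(z)=y$ for all $\ell\in S$, and that some convex combination of $S$ is a constant function.

A \textit{move} from a state $(S,z,y)$ to a state $(S',z',y')$ has an entering function $\ell$, with $\ell(z)>y$ and $\ell\in S'\subseteq S\cup\{\ell\}$. Every deleted function must be below $y'$ at $z'$. The move must also be of one of three kinds.
\begin{itemize}
\item \textit{Add}: nothing is deleted.
\item \textit{Swap}: one function is deleted, and $S'$ also balances $z$.
\item \textit{Release}: for each $q\in S\cap S'$ there is a point $\tilde z$ with $z\le\tilde z\le\ones$ at which all of $(S\cup\{\ell\})\setminus\{q\}$ are at most $y$.
\end{itemize}

\begin{proposition}\label{prop:run}
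For each $j\ge2$ there is $K=K_j$ such that the following holds for all large $g$. There is a family $\mathcal F_j$ of affine functions, some called \emph{selectors}, with $\ell\le K$ on $[0,1]^j$ and $|\partial_i\ell|\le KG_i$. For every $\bar y\in[0,\frac1{10}]$ there is a sequence of $N\ge G_j^3/(Kg^2)$ moves that starts at the state $(\{\bar y\},\ones,\bar y)$, where $\bar y$ also denotes the constant function. Its levels $y_t$ are nondecreasing, and its points $z_t$ and entering functions $\ell_t\in\mathcal F_j$ satisfy:
\begin{enumerate}
\item[(a)] For $t<N$ we have $\ell_t(z_t)=\max_{\ell\in\mathcal F_j}\ell(z_t)\ge49$, and the maximizer is unique unless $\ell_t$ is a selector. At $z_N$, all of $\mathcal F_j$ is at most $41$.
\item[(b)] A selector enters by an add. The next move, if any, deletes it and brings in a function that is not a selector.
\item[(c)] If $\ell_t$ is a selector and $t\ge1$, then $z_t\ne\ones$ and $y_t=Y(z_t)$, for a function $Y$ independent of $\bar y$.
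\end{enumerate}
\end{proposition}

In the construction, two \textit{floors} take turns carrying the weight, held in place by steep \textit{walls}. Each floor is deleted and later replaced by one only $O(1/G_j)$ higher, which allows about $G_j$ rounds. Every round contains a whole run in $j-1$ variables. The selectors aim the next floor, and (b) and (c) will let us remove ties.

\begin{proof}
We use induction on $j$, and treat the base case $j=2$ alongside.

\medskip\noindent\textbf{(1) The functions.}
For $h\in[-1,2]$ and $s\in[330,410]$ define
\[
\phi_h(\xi)=h+\Big(100-2h-\frac{h^2}{100}\Big)\xi,\qquad
\psi_s(\xi)=200-s(1-\xi),\qquad \xi_h=\frac{50}{100+h}.
\]
The slope of $\phi_h$ lies in $[95,102]$, and $\xi_h\in[0.49,0.51]$. Call $\xi$ \textit{small} if $0\le\xi\le1/2000$. Direct calculation shows:
\begin{itemize}
\item at $\xi=1$, every $\psi_s$ equals $200$ and every $\phi_h$ is at most $101$;
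\item at $\xi=\xi_h$, $\phi_h$ is the unique largest $\phi$ and is at least $49$, while every $\psi_s$ is at most $39$;
\item at $\xi=0.4$ all these functions are at most $41$;
\item at small $\xi$, every $\phi_h$ is at most $2.1$ and every $\psi_s$ is negative.
\end{itemize}
Given $y\in[0,1]$ and a small target $\xi^*$, we can choose $h$ with $\phi_h(\xi^*)=y$, and then $s$ with $\psi_s(\xi_h)=y$. We can also choose $s$ with $\psi_s(0.4)=y$.

Write $u=z_j$, $v=z_{j-1}$, $G=G_j$, $\gamma=G_{j-1}$ and $U=Gu$. For $j\ge3$ write $b=z_{j-2}$, $\beta=G/\gamma$ and $B=\beta b$, and note that $\beta=\sqrt\gamma\le G_{j-2}$. For $j=2$ put $B=Gv$, $\mathcal F_1=\emptyset$ and $K_1=1$. Let $M=\max\{10^4,100K_{j-1}\}$. The family $\mathcal F_j$ consists of
\begin{align*}
&\text{floors:}&&P=10\phi_h(u),\quad Q=\phi_h(v),\quad\text{for all }h;\\
&\text{selectors:}&&\sigma_u=10\psi_s(u),\quad\sigma_v=\psi_s(v),\quad\text{for all }s;\\
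&\text{walls:}&&W_1=3M^2(1-U)+v,\quad W_2=M^2(2-U),\quad W_3=450(3-U),\\
&&&V_1=300(1-B)+u,\quad V_2=100(2-B);\\
&\text{a link, if }j\ge3\text{:}&&L=1+100(b-\gamma v);\\
&\text{lifts:}&&\hat\ell=10\,\ell(z_1,\dots,z_{j-1})+M(2-U),\quad\text{for }\ell\in\mathcal F_{j-1}.
\end{align*}
Lifts of selectors also count as selectors. The bounds on values and slopes hold for a suitable $K_j$.

\medskip\noindent\textbf{(2) The sequence.}
We pass through rows 1--3 of the table once, and then cycle through rows 4--13. All coordinates not shown equal $1$, and $\approx$ means within $0.01$. For $j=2$, omit $L$, row 7 and the coordinate $b$. The column ``rest'' bounds all of $\mathcal F_j$ except the entering function and, if that is a floor or selector, its variants with other $h$ or $s$.

\begin{center}\small
\begin{tabular}{r|l|ccc|l|c|l}
 & $S$ & $u$ & $v$ & $b$ & entering value & rest & move\\\hline
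1 & $\bar y$ & $1$ & $1$ & $1$ & $\sigma_u=2000$ & $1010$ & add\\
2 & $\bar y,\sigma_u$ & $\xi_h$ & $1$ & $1$ & $P\ge490$ & $390$ & swap\\
3 & $\bar y,P$ & $U=1$ & $1$ & $1$ & $W_2=M^2$ & $2M$ & swap\\\hline
4 & $P,W_2$ & $U\approx2$ & $1$ & $1$ & \multicolumn{3}{l}{see (4)}\\
5 & $P,W_3$ & $U\approx3$ & $1$ & $1$ & $\sigma_v=200$ & $101$ & add\\
6 & $P,W_3,\sigma_v$ & $U\approx3$ & $\xi_h$ & $1$ & $Q\ge49$ & $39$ & swap\\
7 & $P,W_3,Q$ & $U\approx3$ & $v^*$ & $1$ & $L\ge100$ & $21$ & add\\
8 & $P,W_3,Q,L$ & $U\approx3$ & $v^*$ & $B=0$ & $V_1\ge300$ & $200$ & swap\\
9 & $W_3,Q,L,V_1$ & $U\approx3$ & small & $B\approx1$ & $V_2\ge99$ & $21$ & release\\
10 & $Q,L,V_2$ & $1$ & small & $B\approx2$ & $\sigma_u=2000$ & $1010$ & add\\
11 & $Q,L,V_2,\sigma_u$ & $\xi_h$ & small & $B\approx2$ & $P\ge490$ & $390$ & swap\\
12 & $Q,L,V_2,P$ & $0$ & small & $B\approx2$ & $W_1\ge3M^2$ & $2M^2$ & swap\\
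13 & $L,V_2,P,W_1$ & $U\approx1$ & small & $B\approx2$ & $W_2\ge M^2/2$ & $2M$ & release
\end{tabular}
\end{center}

In each row, the point and level are determined by the equations $\ell(z)=y$ for $\ell\in S$. In rows 1, 5 and 10 we choose $h$ and $s$ as in (1), using $y/10$ in place of $y$ for the variable $u$. The targets are $u=1/G$, $v=v^*$ and $u=0$ respectively. Here $v^*=(1-y)/(100\gamma)$, so that $L=y$ at $b=0$; for $j=2$ we take $v^*=0$.

The moves out of rows 1, 2, 5, 6, 7, 10 and 11 change one coordinate and keep the level. In the other moves a wall enters. If the retained functions are kept equal to the level, this wall decreases as the level rises, so the new level is higher.

While $P=y$, raising $U$ by one raises $y$ by at most $1020/G$. While $Q=L=y$, raising $B$ by one raises $y$ by at most $102/G$. So a round raises the level by less than $4000/G$. We visit row 4 exactly $\lfloor G/10^4\rfloor$ times, which keeps $y\le\frac12$. At the last visit to row 5 we add a selector that takes $v$ to $0.4$, and stop. All of $\mathcal F_j$ is at most $41$ there.

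The positions in the table follow from setting the walls and the link of each row equal to $y\in[0,1]$. In particular $\gamma v=b+(1-y)/100\ge0$ when $L=y$, so all points lie in the cube. The values follow by substitution, using (1) and three facts that hold for large $g$:
\begin{itemize}
\item $W_1$, $W_2$ and all lifts are negative for $U\ge2.99$, and $W_1$ is negative for $U\ge1.99$;
\item $V_1$ is negative for $B\ge1.99$;
\item $W_3$, $L$ and $V_2$ are negative when $u$, $v$ and $b$ respectively are at least $0.4$ (for $j=2$, $V_2$ is negative when $v\ge0.4$).
\end{itemize}

Every deleted selector, wall or link is negative at the new point. The constant $\bar y$ is deleted when the level rises. From row 8 to row 9 the level rises, so $W_3=y$ makes $u$ decrease, and the deleted floor $P$ falls below the level. From row 12 to row 13, the equations $V_2=L=y$ likewise make $v$ decrease, and $Q$ falls below the level.

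\medskip\noindent\textbf{(3) Balancing, swaps and releases.}
Each set in the table is a union of \textit{chains} in disjoint variables. A chain is the constant $\bar y$, a single floor or selector, or one of
\[
(P,W_2),\quad(P,W_3),\quad(Q,L),\quad(Q,L,V_2),\quad(Q,L,V_1,W_3),\quad(P,W_1,L,V_2).
\]
In a chain, each variable has a positive coefficient in one function, possibly a negative coefficient in the next, and occurs nowhere else. Give weight $1$ to $\bar y$ and to a final wall, and solve the equations in Eq.~\eqref{eq:bal} from right to left. All weights come out positive whenever $z_i<1$ for exactly those variables that occur in the set.

In $(Q,L,V_1,W_3)$ the weights of $V_1,L,Q$ are $O(G^2)$, $O(\beta G^2)$ and $O(\gamma\beta G^2)=O(G^3)$. In $(P,W_1,L,V_2)$ the weights of $L,W_1,P$ are $O(\gamma^2)$, $O(\gamma^3)=O(G^2)$ and $O(G^3)$. For $j=2$, the walls get $O(G^2)$ and the floors $O(G^3)$. The other chains need only $O(G^2)$.

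So every set balances its point. A swap keeps the set of variables, so the new set also balances the old point. With zero right-hand sides, the same computation shows that a chain ending in a wall has a constant convex combination. Every row contains such a chain or $\bar y$.

For the releases, take $\tilde z=\ones$ when $q$ is a floor. When $q=L$ in row 9, raise $u$ and $b$ to $1$.

\medskip\noindent\textbf{(4) The inner run.}
Let $j\ge3$, and suppose we are in row 4 at level $y$. Write $z=(z',u)$, and define the \textit{inner level} $y'$ by
\begin{equation}\label{eq:inner}
10y'=y-M(2-U),\qquad\text{so that}\qquad\hat\ell(z)-y=10\big(\ell(z')-y'\big).
\end{equation}
As $W_2=y$, we have $z'=\ones$ and $y'=y(1-1/M)/10\in[0,\frac1{10}]$. Take the sequence for $\mathcal F_{j-1}$ that starts at this level.

Lift each of its states as follows. Replace its initial constant by $W_2$ and every other function by its lift, adjoin $P$, and determine $u$ and $y$ from $P(u)=y$ and Eq.~\eqref{eq:inner}. Both $U$ and $y$ increase with $y'$, and $|U-2|\le10/M$. Hence $W_2=y$ while $y'$ has its initial value, and $W_2<y$ afterwards.

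These are states. Indeed, dividing the inner weights by $10$ gives the equations of Eq.~\eqref{eq:bal} for $i<j$, with total weight $O(\gamma^3)=O(G^2)$. The functions concerned have negative slopes of size $O(G)$ in $u$. So the equation for $i=j$ gives $P$ a positive weight $O(G^3)$. A constant inner combination lifts to a decreasing function of $u$ alone, which a multiple of $P$ cancels.

The same argument shows that swaps lift to swaps. Releases lift to releases: use the inner $\tilde z$ with $u$ unchanged, or $\tilde z=\ones$ when $q=P$. Deleted lifts are below the level by Eq.~\eqref{eq:inner}.

Throughout the lifted run, $449\le W_3\le451$. Apart from $W_3$ and the lifts, all of $\mathcal F_j$ is at most $301$. By (a) and Eq.~\eqref{eq:inner}, the largest lift is at least $480$ before the last inner state, and at most $411$ at that state. So the lifted moves satisfy (a), and then $W_3$ is the unique largest function.

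Now $W_3$ enters and takes us to row 5, where all the deleted functions are negative. This is a release, with $\tilde z=\ones$. For $j=2$ we make this move directly from row 4.

\medskip\noindent\textbf{(5) Conclusion.}
We have verified (a), and (b) is read off from the table and (4). For (c), there are three cases, distinguished by $u$. In row 5, $y=W_3(z)$. In row 10, $y=V_2(z)$. In an inner run, $y=W_2(z)$ if $z'=\ones$, and otherwise Eq.~\eqref{eq:inner} and the inner function $Y$ determine $y$.

Finally, the number of moves is at least $\prod_{i=2}^j\lfloor G_i/10^4\rfloor$. Since $G_i^2=G_{i-1}^3$ for $i\ge3$, we have $\prod_{i=2}^jG_i=G_j^3/g^2$.
\end{proof}

\subsection{From affine functions to columns}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:run} with $j=d-1$ and $\bar y=0$. Put $\epsilon=(45KG_j^3)^{-1/2}$. Since $g^2=(G_j^3)^{\alpha_d}$, the number of moves is $N=\Omega(\epsilon^{-\theta_d})$. Define vectors in $\R^d$ by
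\[
a_\ell=\Big(\frac{\partial_1\ell}{G_1},\dots,\frac{\partial_j\ell}{G_j},\ \epsilon\big(45-\ell(\ones)\big)\Big),\qquad
\omega(z)=\big(\epsilon G_1(1-z_1),\dots,\epsilon G_j(1-z_j),\ 1\big).
\]
Then
\begin{equation}\label{eq:dict}
a_\ell^T\omega(z)=\epsilon\big(45-\ell(z)\big),
\end{equation}
and $1\le\|\omega(z)\|\le2$ on the cube. Let $A$ consist of the $a_\ell$ for $\ell\in\{0,\ell_0,\dots,\ell_{N-1}\}$, and start from the column of the constant $0$. These functions have $|\ell(\ones)|=O(G_j)$, so the columns have norm $O(1)$. We scale them into the unit ball at the end, and we identify functions with columns.

\medskip\noindent\textbf{(1) States give nearest points.}
Let $(S,z,y)$ be a state. Suppose $S$ balances a point $\zeta$ at which all its members are nonnegative. We claim that $\omega(\zeta)$ is a combination of the members of $S$ with positive coefficients.

The weights of Eq.~\eqref{eq:bal} make $\sum\lambda_\ell a_\ell$ agree with $\omega(\zeta)/\epsilon$ in the first $j$ coordinates. By Eq.~\eqref{eq:dict}, the last coordinates agree if
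\[
\epsilon^2\sum\lambda_\ell\big(45-\ell(\zeta)\big)=\|\omega(\zeta)\|^2 .
\]
The left side is at most $1$. Some convex combination of $S$ is the constant $y<45$. Adding a nonnegative multiple of it to the weights produces equality, without changing the first $j$ coordinates. This proves the claim.

For $\zeta=z$, all members of $S$ have the same positive inner product with $\omega(z)$. So if $S$ is affinely independent, it is a corral, and $w(S)$ is the positive multiple of $\omega(z)$ with norm $\epsilon(45-y)/\|\omega(z)\|\ge22\epsilon$.

\medskip\noindent\textbf{(2) Both algorithms follow the moves.}
Suppose the corral at time $t<N$ is the set $S$ of state $t$, and let $S'$ be the next set. By (a) and Eq.~\eqref{eq:dict}, $\ell_t$ is a worst mistake, and its inner product with $\omega(z_t)$ is at most $-4\epsilon$. Suppose for now that it is the one chosen.

The set $S\cup\{\ell_t\}$ is affinely independent, so $S'$ is a corral. Each deleted column $a$ has $a^Tw(S')>\|w(S')\|^2$. So $w(S')$ is the nearest point of $\conv(S\cup\{\ell_t\})$, and GJK moves to $S'$. For an add, Wolfe's method clearly does too.

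For a swap, (1) with $\zeta=z_t$ shows that some positive multiple $\mu w_t$ lies in the relative interior of $\conv(S')$. Taking the inner product with $w_t$ gives $\mu<1$. Hence the affine hull of $S\cup\{\ell_t\}$ contains the origin. Wolfe's method moves towards the origin, stops at $\mu w_t$ on the facet $S'$, and then goes to $w(S')$.

For a release, fix $q\in S\cap S'$. Its point $\tilde z$ differs from $z_t$, so $\|\omega(\tilde z)\|<\|\omega(z_t)\|$. By Eq.~\eqref{eq:dict}, the convex hull of $(S\cup\{\ell_t\})\setminus\{q\}$ is at distance greater than $\|w_t\|$ from the origin. So Wolfe's method cannot delete $q$. Its new corral therefore contains $S'$, and equals $S'$ because $w(S')$ is optimal.

\medskip\noindent\textbf{(3) Removing ties.}
Let $\nu_t=w_t/\|w_t\|$. At the times when selectors enter, these directions are pairwise distinct. Indeed, equal directions have equal $z_t$, hence equal $y_t$ by (c), and hence equal norms, which is impossible.

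For each such time $t$, adjoin the column $\tilde a_t=a_{\ell_t}-\kappa\nu_t$, with $\kappa>0$ small. It is the unique worst mistake for the direction $\nu_t$. It enters in place of the selector, and by continuity nothing is deleted and $w_{t+1}$ changes only slightly. At all other times the worst mistake stays unique for small $\kappa$, as $A$ is finite.

By (b), the next move, if any, is a swap or release that deletes the selector. The conditions used in (2) for GJK and for releases are strict inequalities, so they persist. For a swap, the unperturbed $w_{t+1}$ is a positive combination both of $S_{t+1}$ and of $S_{t+2}$, whence $S_{t+1}\subseteq\lin(S_{t+2})$. This subspace then contains $\tilde a_t$ and the perturbed $w_{t+1}$, which is therefore still a positive combination of $S_{t+2}$. In every case the run is back at its original corral at time $t+2$.

\medskip\noindent\textbf{(4) The margins.}
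By (a), every column has inner product at least $3\epsilon$ with $\omega(z_N)$ when $\kappa$ is small. So $\rho_A\ge\epsilon$, which gives the primal instance.

For the dual instance, also adjoin $\pm\epsilon$ times the $d$ coordinate vectors. Then $\rho_A\le-\epsilon/\sqrt d$. The new columns have inner product at least $-2\epsilon$ with every $\omega(z_t)$, so they are not chosen before time $N$.

Scaling by a constant puts both instances in the unit ball and does not change the run. Finally, choose $g$ so that $\epsilon$ is a sufficiently large constant multiple of $\rho$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Columns of unit length}

The algorithms in \cite{RP} are stated for unit columns, while our instances contain short ones. For GJK on (P), normalization costs at most two dimensions, if we may start from a corral of three columns.

Replace each column $a$ by the unit vector
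\[
\hat a=\Big(\frac a{\sqrt2},\,-\frac{1-r}2,\,-\frac{1+r}2\Big),\qquad r=\sqrt{1-\|a\|^2},
\]
and adjoin the last two coordinate vectors to $A$ and to every corral. For $\hat x=(2\sqrt2x,1,1)$ we have $1-\hat a^T\hat x=2(1-a^Tx)$. Also, $\hat x_t$ is $\sum4\lambda_a\hat a$ plus a positive combination of the two new columns. So GJK repeats its run, and the margin is at least $\rho_A/4$. The exponent in this setting therefore lies between $\theta_{d-2}$ and $\theta_d$ for $d\ge5$, and still tends to $2$ exponentially fast.

\subsection{Related ideas}

The inversion $x=w/\|w\|^2$ is the usual passage from the nearest point problem to the hard-margin support vector machine. After it, both algorithms resemble the dual simplex method with the most violated constraint entering. Eq.~\eqref{eq:dantzig} is the analogue of the standard gap estimate for Dantzig's rule, as used by Kitahara and Mizuno \cite{KM13}. A stretch of order one is Newton's method on a line, for which logarithmic bounds are familiar from Radzik's work \cite{R92}. Pang \cite{P14} studied variants of von Neumann's algorithm that project onto the hull of earlier points.

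A round of our construction is nearly a cycle, and recalls Hoffman's cycling example for the simplex method \cite{H53}. Repeating a lower-dimensional run is the idea of Klee and Minty \cite{KM72}, which De Loera, Haddock and Rademacher \cite{DHR} brought to Wolfe's method. Disser and Mosis \cite{DM26} obtained exponential bounds for many insertion rules, including the one studied here. The recursions of \cite{KM72,DHR} repeat the inner run twice per level. Ours repeats it a number of times that is polynomial in the inverse margin.

\subsection{Summary}

Up to logarithms, Wolfe's method and GJK take $|\rho_A|^{-\theta_d}$ iterations in the worst case, with $\theta_d=2-2(2/3)^{d-2}$, and the positive and negative margins play the same role. Optimizing over a simplex removes the polynomial dependence on the margin only in the plane. From dimension four onwards the worst case exceeds $1/|\rho_A|$.

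We have not determined the logarithmic factors, the dependence of the constants on $d$, or the exact exponent for unit columns. Our instances are also finely tuned, and say nothing about random or smoothed data.

\end{document}
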